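# FedProSel: Byzantine-Robust Compression That Reveals Only the Sum, without Consensus on a Linear Map

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal privacy guarantee in federated learning (FL) is that the server learns nothing beyond the sum of the clients' updates. Existing methods reconcile this guarantee with compression by making all clients apply one linear map, such as a common sparsity pattern or sketch. We prove that this consensus is unnecessary and can be exponentially wasteful. We introduce *product selection* (ProSel) and a framework built on it, *FedProSel*. The framework turns every bounded unbiased $b$-bit compressor into a scheme whose output reveals only the sum, up to statistical distance $2^{-\lambda}$. Its $\ell_\infty$ error is $\varepsilon+2\delta$ when a $\delta$ fraction of clients is Byzantine, and each client uploads $\mathrm{poly}(b,\log(dm),1/\varepsilon,\lambda)$ bits, for $m$ clients in dimension $d$. For gradients of high-order interaction models this is $\mathrm{polylog}(d)$ bits, whereas adaptive linear methods need $d^{1/2-o(1)}$ real numbers. An exponential gap persists for a single call to standard secure aggregation with perfect privacy. Finally, we prove that unbiasedness cannot be dropped: top-$K$ sparsification admits no such transformation.

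## 1 Introduction

In federated learning, a server trains a model by repeatedly averaging updates that clients compute on private data (Kairouz et al., 2021). The averaging step has to tolerate faulty clients, use little bandwidth, and hide individual updates. These requirements interfere with one another.

**Byzantine robustness.** Faulty or malicious clients may send arbitrary messages. Robust aggregation limits their influence but usually inspects individual updates. One can instead inspect the means of small groups, at the cost of revealing those means, or run the robust rule inside a secure computation (So et al., 2021; Xia et al., 2024).

**Communication efficiency.** Compressors fall into three broad families:

- linear maps shared by all clients (Vogels et al., 2019; Rothchild et al., 2020);
- unbiased nonlinear maps, such as stochastic quantization and importance sampling (Alistarh et al., 2017; Wangni et al., 2018);
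- biased maps, such as top-$K$ sparsification.

**Privacy preservation.** Secure aggregation (SecAgg) reveals only the sum of the submitted vectors (Bonawitz et al., 2017). For a shared linear compressor, this sum is a function of the sum of the updates. For other compressors it generally is not. Top-$K$ indices alone can expose training labels (Kato et al., 2023).

Yang, Wang and Li (2023) asked which compressors are compatible with both robustness and privacy. They concluded that good clients should agree on the transmitted coordinates, and designed FedREP accordingly. FedREP still reveals group means and each client's proposed coordinates. Its authors point to revealing nothing beyond the aggregate, while keeping robustness and compression, as a remaining challenge.

There are reasons to expect that this goal forces linearity. Hosseini, Lovett and Yaroslavtsev (2019) prove that, with $\Omega(d\log N)$ players, one-way protocols computing a function of the sum on all of $\mathbb Z_N^d$ can be replaced by linear sketches. Updates in FL, however, lie in a bounded set. Kallaugher and Price (2020) show that restricted streams allow nonlinear algorithms to beat linear sketches, but they impose no privacy requirement. We show that nonlinear methods can win on bounded sets even under ideal privacy. Table 1 summarizes the comparison.

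**Table 1:** Methods for the gradients in Example 1, at constant $\ell_\infty$ error.

| Method | Byzantine-robust | Reveals only the sum | Upload per client |
|---|---|---|---|
| Unbiased compression in the clear | ✓ | – | $\mathrm{polylog}(d)$ bits |
| Shared linear maps with SecAgg | – | ✓ | at least $d^{1/2-o(1)}$ reals |
| FedProSel (this paper) | ✓ | ✓ | $\mathrm{polylog}(d)$ bits |

Our contributions are the following.

- Every bounded unbiased compressor can be made ideally private and Byzantine-robust with polynomial overhead (Theorem 1). With enough clients, the overhead is logarithmic in $d$.
- The resulting scheme is exponentially cheaper than every adaptive linear method on some domains (Theorem 2). An exponential gap also holds for one perfectly private SecAgg call (Theorem 3). To our knowledge, these are the first separations of this kind.
- On domains of type 2, including all $\ell_p$ balls with $p\ge2$, ideal privacy with one upload does force linearity, up to polynomial factors. In particular, the savings of top-$K$ sparsification cannot be made private (Theorem 4).

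The results concern communication. We make no claim of practical efficiency.

## 2 Preliminary

There are $m$ clients and one server. Client $k$ holds $x_k$ in a convex domain $\mathcal X\subseteq[-1,1]^d$. The set of good clients is $\mathcal G$, with $|\mathcal G|\ge(1-\delta)m$, and the server wants
$$\mu=\frac1{|\mathcal G|}\sum_{k\in\mathcal G}x_k .$$
We measure error in $\ell_\infty$, which is the guarantee needed to locate the large coordinates of $\mu$. The Euclidean norm is written $|\cdot|$.

**Definition 1 (one-shot scheme).** Each client computes one message from its input, its own coins, and randomness shared in advance. An *aggregation rule* maps the messages and the shared randomness to a *released value*. The server sees only that value and computes from it an estimate $\hat\mu\in[-1,1]^d$.

The rule may be one SecAgg call or any other securely evaluated function.

**Byzantine attack.** Clients outside $\mathcal G$ send arbitrary messages. They may know all inputs, but not the coins of the good clients or of the rule.

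**Privacy attack.** The server follows the protocol and tries to learn about individual inputs. Secure evaluation hides the messages, but it does not limit what the released value says. That is the role of the next definition, which is the *functional privacy* of Feigenbaum et al. (2006) applied to the mean.

**Definition 2 (leakage).** A scheme has *leakage $\eta$* if there is a simulator with the following property. Given only $\mu$, $\mathcal G$ and the Byzantine messages, it produces a value within total variation distance $\eta$ of the released value, for all inputs in $\mathcal X$.

We compare two kinds of compression.

**Definition 3 (consensus method).** A *consensus method of size $K$* learns about the inputs only through $K$ exact inner products of $\mu$ with vectors of its choice. These vectors may be random and may depend on earlier answers.

This covers shared sketches, low-rank projections, and common supports chosen from aggregated information, over any number of rounds.

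**Definition 4 (unbiased compressor).** An *unbiased $b$-bit compressor* is a random map $\mathcal C$ from $\mathcal X$ to a codebook $\mathcal A\subseteq[-1,1]^d$, with $|\mathcal A|\le2^b$ and $\mathbb E\,\mathcal C(x)=x$.

Every $b$-bit string is decoded to some element of $\mathcal A$. The proofs use only that client $k$ can draw independent codewords with mean $x_k$, so the randomness of $\mathcal C$ may include the sampling of training data.

**Example 1 (interaction models).** A data point has $n$ feature blocks $z_1,\dots,z_n\in[-1,1]^q$. The model predicts $\langle w,z_1\otimes\cdots\otimes z_n\rangle$, so $d=q^n$. If the derivative of the loss lies in $[-1,1]$, each per-sample gradient is a rank-one tensor with factors in $[-1,1]^q$. Sample a data point and round each factor entry to $\pm1$, independently and without bias. This is an unbiased compressor with $b=nq$. For $q=n$ we have $b\le\log_2^2d$.

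## 3 Methodology

This section explains why unbiased compression leaks and how products of samples remove the leak.

### 3.1 Motivation

Suppose two clients round scalars to $\pm1$ without bias and securely add the results. Inputs $(1,-1)$ always give $0$, while inputs $(0,0)$ give $\pm2$ half of the time. The two cases have the same mean, yet the server can tell them apart.

Now choose a uniformly random client, in secret, and take a fresh codeword from it. Repeating this gives independent codewords $a_1,a_2,\dots$, each with mean $\mu$. Suppose the probability of every released value is affine in each $a_i$ separately. Then its expectation is obtained by substituting $\mu$ for each $a_i$, and nothing else leaks.

For scalar outputs, coins with an exactly known bias are used in this way by Feigenbaum et al. (2006), Indyk and Woodruff (2006) and Woodruff (2011). Our task is to learn $d$ coordinates from far fewer than $d$ samples. It resembles shadow tomography, where joint measurements of several copies of a quantum state are exponentially stronger than separate ones (Aaronson, 2018; Huang et al., 2021). That analogy suggested both of our constructions.

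### 3.2 Product Selection

Given a current estimate $\nu$, ProSel looks for a coordinate $j$ and sign $\sigma$ for which $\sigma(\mu_j-\nu_j)$ is nearly maximal. From a batch of $s$ codewords it forms
$$W_{j,\sigma}=\prod_{i=1}^{s}\Big(1+\frac{\gamma\sigma}{2}\,(a_{i,j}-\nu_j)\Big),\qquad W=\sum_{j,\sigma}W_{j,\sigma}. \tag{1}$$
Each weight is affine in each codeword. For small $\gamma$, it approximates a weight of the exponential mechanism (McSherry and Talwar, 2007).

Dividing by $W$ would destroy the affine structure. ProSel instead returns $(j,\sigma)$ with probability $W_{j,\sigma}/\tau$ for a fixed threshold $\tau$, and otherwise tries again on a fresh batch. It starts with a very large threshold and lowers it slowly. With overwhelming probability it stops before $W$ can exceed $\tau$.

Dughmi et al. (2017) sample exactly from exponential weights using a number of samples polynomial in the number of options. Here one codeword describes all $2d$ options, and the number of samples is polylogarithmic in $d$.

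### 3.3 FedProSel

Each client uploads a list of independent codewords. The rule shuffles each list and fills the batches from uniformly random clients. It then runs multiplicative weights over the codebook, with ProSel choosing the coordinate to correct at each step. This outer loop follows Hardt and Rothblum (2010). Only the selected coordinates and signs are released. Appendix A gives the algorithms, and all proofs are in Appendix B.

**Theorem 1.** *Let $\mathcal X$ have an unbiased $b$-bit compressor. Let $\varepsilon\in(0,1]$, $\lambda\ge1$, $\delta<1$, and $\Lambda=\lceil C(\lambda+\ln(bdm/\varepsilon))\rceil$ for a large absolute constant $C$. FedProSel has the following properties.*

1. *Its leakage is at most $2^{-\lambda}$.*
2. *With probability at least $1-2^{-\lambda}$, $\ \|\hat\mu-\mu\|_\infty\le\varepsilon+2\delta$.*
3. *Each client uploads $O\big(b^2\Lambda^5/(m\varepsilon^5)+b\Lambda\big)$ bits, and the released value has $O(b\varepsilon^{-2}\log 2d)$ bits.*

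No group means and no individual coordinates are revealed. The rule can be evaluated without a trusted aggregator by the one-time truth tables of Ishai et al. (2013).

**Proposition 1.** *Suppose $\delta<1/3$ and a dealer distributes input-independent randomness in advance. Then FedProSel can be run in two rounds, with $O\big(b^2\Lambda^5/(m\varepsilon^5)+b\Lambda/\varepsilon^2\big)$ bits uploaded per client. Properties 1 and 2 hold, and property 1 covers the joint view of the server and the Byzantine clients.*

For $m\ge b\Lambda^4/\varepsilon^3$, the upload is $O(\Lambda/\varepsilon^2)$ times that of the original compressor. Each client downloads all first-round messages. The dealer's tables are exponential in the total upload, so Proposition 1 is a statement about communication only.

## 4 Convergence

The guarantee extends to a whole training run. Let $F=|\mathcal G|^{-1}\sum_{k\in\mathcal G}F_k$ be convex on the $\ell_1$ ball of radius $\varrho$, with minimum $F^*$ there, and suppose all gradients $\nabla F_k(w)$ lie in $\mathcal X$.

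**Corollary 1.** *Run $S$ steps of exponentiated gradient descent, estimating each gradient by FedProSel. With probability at least $1-S2^{-\lambda}$, the average iterate $\bar w$ satisfies*
$$F(\bar w)-F^*\le \varrho\sqrt{2\ln(2d)/S}+2\varrho(\varepsilon+2\delta).$$
*All released values can be simulated jointly, within distance $S2^{-\lambda}$, from $\mathcal G$, the Byzantine messages and a gradient oracle for $F$.*

Thus the run reveals nothing about how the objective is divided among the good clients, or about which data points were sampled.

## 5 Comparison with Consensus

In this section all clients are good. For a finite set $V=-V\subseteq[-1,1]^q$, put $d=q^n\ge2$ and
$$\mathcal X(V,n)=\mathrm{conv}\{v_1\otimes\cdots\otimes v_n: v_i\in V\}.$$
Let $\mathcal H\subseteq\{\pm1\}^q$ be a family whose uniformly random member has 4-wise independent uniform entries.

**Theorem 2.** *Suppose $\mathrm{conv}\,V$ contains the standard basis vectors and $\rho\mathcal H$, where $0<\rho\le1$. Any consensus method that has $\ell_\infty$ error at most $1/10$ with probability $9/10$, for every $\mu\in\mathcal X(V,n)$, has size*
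$$K=\Omega\Big(\rho^n\sqrt{\frac{d}{3^n\ln d}}\Big).$$

Example 1 has $V=\mathcal H=\{\pm1\}^q$ and $\rho=1$. For $q=n$, consensus therefore needs $d^{1/2-o(1)}$ real numbers. FedProSel needs $\mathrm{polylog}(d)$ bits when $m\le d$, even with $\lambda=\log^2d$.

The gap does not depend on general secure computation. When the factors are bounded in $\ell_3$, products of three samples suffice, and ordinary SecAgg can evaluate them.

**Theorem 3.** *Let $V$ lie in the unit ball of $\ell_3^q$. There is a scheme on $\mathcal X(V,n)$ with leakage $0$ and $\ell_\infty$ error at most $\varepsilon$ with probability $9/10$. It uses one SecAgg call over $\mathbb Z_2$ on $O(n|V|^2\varepsilon^{-6}\log d)$ bits. The clients share randomness that is hidden from the server.*

Let $q$ be a power of two. The vectors $((-1)^{\mathrm{Tr}f(p)})_{p\in\mathbb F_q}$, for polynomials $f$ of degree at most three, give a family $\mathcal H$ of size at most $q^4$. Let $V$ consist of the basis vectors, $q^{-1/3}\mathcal H$, and their negatives. For $q=4096$ and $\varepsilon=1/10$, Theorem 3 uses $O(\log^2d)$ bits, while Theorem 2 requires $\Omega(d^{0.1})$ real numbers. For $q=n$, the comparison is $\mathrm{polylog}(d)$ against $d^{1/6-o(1)}$.

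We finally identify domains on which consensus loses little. A symmetric convex body $\mathcal X$ defines a norm $\|\cdot\|_{\mathcal X}$. Its *type-2 constant* $C_{\mathcal X}\ge1$ is the least number such that
$$\mathbb E\Big\|\sum_ig_ix_i\Big\|_{\mathcal X}^2\le C_{\mathcal X}^2\sum_i\|x_i\|_{\mathcal X}^2$$
for all finite sequences $(x_i)$, where the $g_i$ are independent standard Gaussians. The unit $\ell_p$ ball with $p\ge2$ has $C_{\mathcal X}^2=O(\min\{p,\log d\})$.

**Theorem 4.** *Let $m$ be even, $\varepsilon\le1/4$, and let $\mathcal X\subseteq[-1,1]^d$ be a symmetric convex body. Suppose a one-shot scheme uses $B\ge1$ bits per client, has leakage at most $d^{-1/2}$, and satisfies $\mathbb E\|\hat\mu-\mu\|_\infty\le\varepsilon$ on all inputs. Then a non-adaptive consensus method of size*
$$O\big(C_{\mathcal X}^2\,mB\,\varepsilon^{-4}\ln^2(d/\varepsilon)\big)$$
*has error at most $5\varepsilon$ with probability $9/10$. If $\mathcal X$ is the unit $\ell_p$ ball with $2<p<\infty$, then moreover*
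$$mB=\Omega\Big(\frac{\varepsilon^2d^{1-2/p}}{p\ln(d/\varepsilon)}\Big).$$

On the $\ell_p$ ball, every entry outside the $K$ largest has magnitude at most $K^{-1/p}$. Local top-$K$ sparsification thus achieves error $\varepsilon$ with $O((2/\varepsilon)^p\log(d/\varepsilon))$ bits. By Theorem 4, no aggregation rule can keep this saving and reveal only the sum. Theorem 1 is therefore false for biased compressors.

## 6 Conclusion

We have shown that a bounded unbiased compressor is enough to obtain Byzantine robustness, low communication and ideal privacy together. Agreement on a linear map is not required, and it can cost exponentially more. Agreement is nevertheless close to optimal on domains of type 2. Two questions remain open: whether the general scheme has a one-round implementation with small preprocessing, and whether Theorem 4 has an analogue for several data-dependent uploads.

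## Appendix A. Details of FedProSel

The parameters are
$$\beta=\lceil16\Lambda/\varepsilon\rceil,\quad s=16\Lambda\beta^2,\quad\gamma=\beta/s,\quad R=81\Lambda,\quad T=\lceil4b/\varepsilon^2\rceil,$$
$$N_b=T(\beta+1)R,\qquad N=sN_b,\qquad L=\lceil2N/m\rceil+\Lambda .$$
Since $N_b=O(b\Lambda^2/\varepsilon^3)$, a large enough $C$ ensures
$$e^\Lambda\ge15d,\qquad 2(m+N_b+T)e^{-\Lambda}\le2^{-\lambda}. \tag{2}$$

**Algorithm 1: ProSel$(\nu)$**

1. For $\ell=0,\dots,\beta$, set $\tau_\ell=8d\,e^{\beta+1-\ell}$ and perform $R$ trials. Each trial has its own batch, reserved in advance.
2. In a trial, compute the weights (1). If $W\le\tau_\ell$, stop and return $(j,\sigma)$ with probability $W_{j,\sigma}/\tau_\ell$ for each $(j,\sigma)$. With the remaining probability, or if $W>\tau_\ell$, go to the next trial.
3. If no trial stops, return $(1,+1)$.

**Algorithm 2: FedProSel**

1. Client $k$ sends a list of $L$ independent draws of $\mathcal C(x_k)$.
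2. The rule permutes each list uniformly at random. For $i=1,\dots,N$, it picks an independent uniform client $k_i$ and lets $a_i$ be the next unused entry of that client's list. If the list is exhausted, it uses a fixed codeword.
3. It divides $a_1,\dots,a_N$ into $N_b$ batches of size $s$ and lets $p_1$ be uniform on $\mathcal A$.
4. For $t=1,\dots,T$, it sets $\nu_t=\sum_ap_t(a)a$, computes $(j_t,\sigma_t)=\mathrm{ProSel}(\nu_t)$, and sets $p_{t+1}(a)\propto p_t(a)\exp(\varepsilon\sigma_ta_{j_t}/2)$.
5. It releases $(j_t,\sigma_t)_{t\le T}$. The server recomputes the $\nu_t$ and outputs $\hat\mu=T^{-1}\sum_t\nu_t$.

## Appendix B. Proof Details

We use two standard facts.

- **Hoeffding (1963).** A centered variable $Y$ in an interval of length $l$ satisfies $\mathbb Ee^{uY}\le e^{u^2l^2/8}$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement.
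- **Multiplicative weights (Freund and Schapire, 1997).** With $A$ experts, gains in $[-1,1]$ and step size $h$, the regret over $T$ steps against any mixture of experts is at most $(\ln A)/h+hT/2$.

### B.1 Proof of Theorem 1

Property 3 follows from $N=O(b\Lambda^5/\varepsilon^5)$ and the value of $T$. For the other properties, fix the Byzantine lists. Let $\tilde x_k=\mu$ for good $k$, and let $\tilde x_k$ be the average of client $k$'s list otherwise. Put $\mu^*=m^{-1}\sum_k\tilde x_k$. Then $\mu^*\in\mathrm{conv}\,\mathcal A$ and $\|\mu^*-\mu\|_\infty\le2\delta$.

**Step 1: the simulator.** A given list is exhausted with probability at most $\exp((e-1)N/m-L)\le e^{-\Lambda}$. We may therefore give the good clients unlimited lists, at a cost of $me^{-\Lambda}$ in total variation.

The *pattern* records, for each $i$, either that $k_i$ is good or the Byzantine codeword $a_i$. Its law depends only on $\mathcal G$ and the Byzantine lists. Given the pattern, the good $k_i$ are independent and uniform on $\mathcal G$. Hence the $a_i$ are conditionally independent. Their means $\mu_i$ equal $\mu$ in good positions and equal the recorded codeword elsewhere.

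The simulator draws a pattern and runs steps 3–5 of Algorithm 2 with each $a_i$ replaced by $\mu_i$.

**Step 2: regular patterns.** Call a pattern *regular* if, in every batch, the average of the $\mu_i$ is within $1/\beta$ of $\mu^*$ in $\ell_\infty$.

Fix a batch and a coordinate. The $\tilde x_{k_i}$ are independent with mean $\mu^*$. Their average deviates by more than $1/(2\beta)$ with probability at most $2e^{-s/(8\beta^2)}=2e^{-2\Lambda}$.

Next condition on a sequence $(k_i)$ that exhausts no list. The entries taken from each Byzantine list are a uniform sample without replacement, independently across lists. So the same bound applies to the average of $\mu_i-\tilde x_{k_i}$.

By (2) and a union bound, the pattern is irregular with probability at most $(m+N_b)e^{-\Lambda}$. From now on fix a regular pattern.

**Step 3: the simulated call.** Fix $\nu\in\mathrm{conv}\,\mathcal A$. Write $u=(j,\sigma)$ and
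$$c_u=\sigma(\mu^*_j-\nu_j)/2,\qquad Z^*=\sum_ue^{\beta c_u}.$$
Pairing opposite signs gives $2d\le Z^*\le2de^\beta$.

For a batch, let $w_u$ be the weight (1) evaluated at the means $\mu_i$, and let $Z=\sum_uw_u$. Independence gives $w_u=\mathbb EW_u$. We have $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$, and $\gamma^2s\le1/2$. Together with regularity, this yields
$$|\ln w_u-\beta c_u|\le1,\qquad Z^*/e\le Z\le eZ^*. \tag{3}$$

Let $\ell^*$ be the last level with $\tau_\ell\ge4eZ^*$. It exists because $\tau_0\ge4eZ^*$. Since $\tau_\beta\le4eZ^*$, we also have $\tau_{\ell^*}\le4e^2Z^*$.

By (3), every trial up to level $\ell^*$ has $\tau_\ell\ge4Z$. Every trial at level $\ell^*$ stops with probability at least $1/(4e^3)>1/81$. The simulated call thus passes level $\ell^*$ with probability at most $e^{-\Lambda}$.

Given that it stops at a particular trial, it returns $u$ with probability $w_u/Z\le e^{2+\beta(c_u-\max c)}$. The probability of returning some $u$ with $c_u<\max c-\varepsilon/8$ in this way is at most $2e^2d\,e^{-2\Lambda}\le e^{-\Lambda}$.

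**Step 4: real and simulated trials agree.** Write $W_u/w_u=\prod_i(1+\zeta_i)$. The $\zeta_i$ are independent and centered, and each lies in an interval of length at most $\gamma/(1-\gamma)\le2\gamma$. For $p=2\Lambda$,
$$\mathbb E(W_u/w_u)^p\le\prod_i\mathbb Ee^{p\zeta_i}\le e^{p^2\gamma^2s/2}=e^{p/16}.$$
Minkowski's inequality gives $(\mathbb EW^p)^{1/p}\le2Z$.

Consider a trial with threshold $\tau\ge4Z$. The simulated trial returns $u$ with probability $w_u/\tau$. The real trial does so with probability $\mathbb E[W_u\mathbf 1_{W\le\tau}]/\tau$, which is no larger. Their total variation distance is therefore
$$\mathbb E\big[(W/\tau)\mathbf 1_{W>\tau}\big]\le\mathbb E(W/\tau)^p\le2^{-p}\le e^{-\Lambda}.$$

Each batch is independent of all earlier trials, so we can couple the two runs trial by trial. By Step 3, they differ with probability at most $(N_b+T)e^{-\Lambda}$. Adding the errors of Steps 1 and 2 and using (2) proves property 1.

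**Step 5: accuracy.** Outside a further event of probability $Te^{-\Lambda}$, every call satisfies
$$\sigma_t(\mu^*-\nu_t)_{j_t}\ge\|\mu^*-\nu_t\|_\infty-\varepsilon/4 .$$
Since $\mu^*$ is a mixture of codewords, the regret bound with $h=\varepsilon/2$ gives
$$\|\hat\mu-\mu^*\|_\infty\le\frac1T\sum_t\|\nu_t-\mu^*\|_\infty\le\frac\varepsilon4+\frac{2b\ln2}{\varepsilon T}+\frac\varepsilon4\le\varepsilon .$$
All failure probabilities together are bounded by (2). This proves property 2. ∎

### B.2 Proof of Proposition 1

The dealer samples the coins of the rule, which makes it a deterministic function $\Phi$ of the lists $y_1,\dots,y_m$. It gives client $k$ a uniform mask $r_k\in\{0,1\}^{bL}$.

For every $z=(z_1,\dots,z_m)$, the dealer distributes independent Shamir shares of $\Phi(z_1\oplus r_1,\dots,z_m\oplus r_m)$. The sharing polynomials have degree $t=\lfloor(m-1)/3\rfloor$, over a field large enough for the output and for $m$ nonzero evaluation points.

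In round one, client $k$ sends $z_k=y_k\oplus r_k$, and the server broadcasts $z$. In round two, each client sends its share of entry $z$. Missing messages are set to zero. Since $m\ge3t+1$, Reed–Solomon decoding recovers $\Phi(y)$, where a Byzantine list is defined as $z_k\oplus r_k$.

Before round two, the coalition sees its own masks, at most $t$ shares of each entry, and the masked lists of the good clients. These are uniform and independent of the good lists and of the rule's coins. The Byzantine lists are therefore chosen as Section 2 requires.

Round two reveals a polynomial that is uniform subject to its constant term $\Phi(y)$ and the coalition's shares. The view can thus be simulated from $\Phi(y)$, and Theorem 1 applies. A share has $O(T\log2d+\log m)$ bits, which gives the stated upload. ∎

### B.3 Proof of Corollary 1

Run multiplicative weights on the $2d$ vertices of the $\ell_1$ ball, using the estimated gradients. The average regret is at most $\varrho\sqrt{2\ln(2d)/S}$. Replacing the estimates by the true gradients costs at most $2\varrho(\varepsilon+2\delta)$, and convexity gives the bound.

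Each iterate is a function of the earlier released values. Replacing the $S$ calls by their simulators one at a time proves the privacy claim. ∎

### B.4 Proof of Theorem 2

Write $\mathcal X=\mathcal X(V,n)$ and $\alpha=\rho^n$. By multilinearity, $\mathcal X$ contains every signed basis vector $\pm e_j$ of $\mathbb R^d$. It also contains $\pm\alpha a$ for each $a=h_1\otimes\cdots\otimes h_n$ with $h_i\in\mathcal H$. We may assume that $1\le K\le d$ and that the queries are orthonormal. The bounds in Steps 3 and 4 hold for each fixed random tape of the method.

**Step 1: moments.** Choose the $h_i$ independently and uniformly. Then $\mathbb E\langle y,a\rangle^2=|y|^2$ and
$$\mathbb E\langle y,a\rangle^4\le3^n|y|^4 .$$
To see the latter, write $a=h_1\otimes a'$ and split $y$ into slices $y_p$. Four-wise independence bounds the expectation over $h_1$ by $3(\sum_p\langle y_p,a'\rangle^2)^2$. Minkowski's inequality in $L^2$ and induction on $n$ finish the argument.

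**Step 2: hard inputs.** Let $r=\lceil C'3^nK\ln d\rceil$ for a large constant $C'$, and take independent copies $a_1,\dots,a_r$ of $a$. Define
$$\xi=\sigma\sum_{i=1}^rg_ia_i+\sigma_0g_0,\qquad\sigma=\frac{\alpha}{1000r},\quad\sigma_0=\frac1{1000d},$$
where $g_1,\dots,g_r\in\mathbb R$ and $g_0\in\mathbb R^d$ are independent standard Gaussians.

We have $\mathbb E\|\xi\|_{\mathcal X}\le0.002$. So, with probability at least $0.98$, $\|\xi\|_\infty\le\|\xi\|_{\mathcal X}\le0.1$.

Let $P_0$ denote the experiment with input $\xi$, and $P_j$ the one with input $\xi+e_j/2$. Accuracy implies
$$P_0(\hat\mu_j<1/4)\ge0.88,\qquad P_j(\hat\mu_j<1/4)\le0.12. \tag{4}$$

**Step 3: the queries cannot avoid the noise.** Given $(a_i)$, the vector $\xi$ is Gaussian with covariance $\Sigma=\sigma^2\sum_ia_ia_i^\top+\sigma_0^2I$. Call a matrix $A$ with orthonormal rows *safe* if
$$A\Sigma A^\top\succeq(\sigma^2r/3)I .$$

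First fix $A\in\mathbb R^{K\times d}$ and a unit vector $u$. Independent nonnegative variables satisfy
$$\Pr\Big[\sum Y_i\le\sum\mathbb EY_i-t\Big]\le\exp\Big(-\frac{t^2}{2\sum\mathbb EY_i^2}\Big),$$
which follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. By Step 1, $\sum_i\langle A^\top u,a_i\rangle^2\ge r/2$ except with probability $e^{-r/(8\cdot3^n)}$.

The square root of this sum is $\sqrt{rd}$-Lipschitz in $u$. Take a net of the unit sphere with mesh $1/(10\sqrt d)$ and size at most $(21\sqrt d)^K$. Since $(2^{-1/2}-0.1)^2>1/3$, the fixed matrix $A$ is unsafe with probability at most $(21\sqrt d)^Ke^{-r/(8\cdot3^n)}$.

Now let $A(z)$ be the query matrix determined by the answer sequence $z\in\mathbb R^K$. Each new query is orthogonal to the earlier ones and so sees a fresh component of $g_0$. Under $P_0$, the density of $z$ given $(a_i)$ is therefore at most $\sigma_0^{-K}$.

Except with probability $0.02$, $z$ lies in a fixed cube of side $\sqrt d$. Integrating over this cube gives
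$$P_0(A(z)\text{ is unsafe})\le0.02+(21000\,d^2)^Ke^{-r/(8\cdot3^n)}\le0.03 .$$

**Step 4: information bound.** This step adapts the argument of Arias-Castro et al. (2013). Stop the method just before the first query that would make its query matrix unsafe. Let $A_*$ be the matrix of the queries made. Let $Q_0$ and $Q_j$ be the joint laws of the tape, $(a_i)$ and the stopped transcript under $P_0$ and $P_j$.

Consider the event that the method is not stopped and $\hat\mu_j<1/4$. By (4) and Step 3, it has probability at least $0.85$ under $Q_0$ and at most $0.12$ under $Q_j$. Pinsker's inequality gives $\mathrm{KL}(Q_0\|Q_j)\ge1$ for every $j$.

Given $(a_i)$ and the past, each answer is Gaussian with the same variance in both experiments. The chain rule and the Cholesky factorization of $A_*\Sigma A_*^\top$ give
$$\mathrm{KL}(Q_0\|Q_j)=\frac18\,\mathbb E_0\big[(A_*e_j)^\top(A_*\Sigma A_*^\top)^{-1}A_*e_j\big]\le\frac{3\,\mathbb E_0|A_*e_j|^2}{8\sigma^2r}.$$
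Since $\sum_j|A_*e_j|^2\le K$, summing over $j$ yields $d\le3K/(8\sigma^2r)$. Hence $Kr=\Omega(\alpha^2d)$, and substituting $r$ proves the theorem. ∎

### B.5 Proof of Theorem 3

We describe one repetition. The repetitions are independent and are concatenated into one SecAgg call.

**Step 1: the bit to be revealed.** Draw public uniform vectors $h_1,\dots,h_n\in\{\pm1\}^q$, and let $h=h_1\otimes\cdots\otimes h_n$. Using their hidden shared randomness, the clients draw:

- three independent uniform clients $k_1,k_2,k_3$;
- independent uniform $U_1,\dots,U_n\in[-1,1]$;
- uniform signs $s_1,\dots,s_n$ with product $1$.

For $\ell=1,2,3$, client $k_\ell$ independently draws a tensor $a^\ell=v_1^\ell\otimes\cdots\otimes v_n^\ell$ with factors in $V$ and mean $x_{k_\ell}$. The three tensors are independent, each with mean $\mu$. By Hölder's inequality,
$$t_i=\sum_{p=1}^qh_{i,p}\,v^1_{i,p}v^2_{i,p}v^3_{i,p}\in[-1,1].$$

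Set $y_i=s_i$ if $U_i\le t_i$, and $y_i=-s_i$ otherwise. Let $Y=\prod_iy_i$. Given $h$ and $Y$, the vector $(y_i)$ is uniform subject to its product. Moreover,
$$\mathbb E[Y\mid h]=\mathbb E\Big[\prod_it_i\,\Big|\,h\Big]=\mathbb E\Big[\sum_{j=1}^dh_ja^1_ja^2_ja^3_j\,\Big|\,h\Big]=\sum_{j=1}^dh_j\mu_j^3 ,$$
where in the last two sums $h_j$ denotes the $j$-th entry of $h$. The law of $(h,y_1,\dots,y_n)$ thus depends only on $\mu$.

**Step 2: revealing $y_i$ and nothing else.** We use a table construction in the style of Feige, Kilian and Naor (1994). Identify $V$ with $\mathbb Z_{|V|}$. Given the shared randomness, write $y_i$ as a bit $f(v_i^1,v_i^2,v_i^3)$. The clients also share fresh uniform shifts $r_1,r_2$ and uniform bit matrices $M,M'$. The three messages are as follows.

- Client $k_1$ provides $I=v_i^1+r_1$ and row $I$ of $M$.
- Client $k_2$ provides $J=v_i^2+r_2$ and column $J$ of $M'$.
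- Client $k_3$ provides the table with entries $f(u-r_1,w-r_2,v_i^3)\oplus M_{uw}\oplus M'_{uw}$.

The server unmasks cell $(I,J)$ and obtains $y_i$. Every other cell is masked by an independent bit that is not revealed. So the three messages are uniform subject to decoding to $y_i$, independently of all the inputs.

The SecAgg vector has one field for each message. The designated client fills that field and all other clients put zeros there. The sum shows the messages but not their senders. The leakage is therefore $0$, and a repetition costs $O(n|V|^2)$ bits.

**Step 3: estimation.** The entries of $h$ are orthonormal random variables, so $\mathbb E[h_jY]=\mu_j^3$. Average $h_jY$ over $\lceil32\varepsilon^{-6}\ln(20d)\rceil$ repetitions. With probability $9/10$, all $d$ averages are within $\varepsilon^3/4$ of their means. Output their cube roots, and use $|u^{1/3}-w^{1/3}|\le(4|u-w|)^{1/3}$. ∎

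### B.6 Proof of Theorem 4

The proof shows that privacy forces a Euclidean structure on $\mathcal X$. It is in the spirit of the passage from sketches to embeddings by Andoni et al. (2018). Put
$$\zeta=\frac{\varepsilon}{4d},\qquad\kappa=C_{\mathcal X}\big(1+\sqrt{2\ln(1/\zeta)}\big),\qquad M=\frac{145\,\kappa^2mB}{\varepsilon^2},$$
and let $\mathcal V=\{v\in\mathcal X:\|v\|_\infty\ge4\varepsilon\}$. If $\mathcal V$ is empty, the estimate $0$ suffices. Otherwise, we claim that some positive semidefinite matrix $Q$ satisfies
$$x^\top Qx\le1\quad(x\in\mathcal X),\qquad v^\top Qv\ge1/M\quad(v\in\mathcal V). \tag{5}$$

**Step 1: duality.** Suppose no such $Q$ exists. Consider the compact convex set of matrices $\mathbb E_\pi xx^\top-M\,\mathbb E_{\pi'}vv^\top$, where $\pi$ is a distribution on $\mathcal X$ and $\pi'$ is a distribution on $\mathcal V$.

This set must meet the positive semidefinite cone, because a strictly separating matrix would satisfy (5) after scaling. Hence there are finitely supported $\pi,\pi'$ with
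$$M\,\mathbb E_{\pi'}vv^\top\preceq\Sigma:=\mathbb E_\pi xx^\top .$$

Let $g$ be a standard Gaussian vector and $Z=\Sigma^{1/2}g/\kappa$. The function $g\mapsto\|\Sigma^{1/2}g\|_{\mathcal X}$ is 1-Lipschitz and has mean at most $C_{\mathcal X}$. By Gaussian concentration, the event $\Omega=\{Z\in\mathcal X\}$ fails with probability at most $\zeta$.

Each $v$ in the support of $\pi'$ lies in the range of $\Sigma$. Write $v=\Sigma^{1/2}u/\kappa$ with $u$ in that range. Then
$$\mathbb E_{\pi'}uu^\top\preceq(\kappa^2/M)I. \tag{6}$$

**Step 2: accuracy forces a large derivative.** For $x\in\mathcal X$, let $G_j(x)$ be the expectation of $\hat\mu_j$ when all clients hold $x$. Set $G_j=0$ outside $\mathcal X$. For $v$ as above, choose $j$ with $|v_j|\ge4\varepsilon$, and define
$$f(t)=\mathbb E\,G_j\big((Z+tv)/2\big),\qquad t\in[-1,1].$$
Accuracy and the symmetry of $\Omega$ give $|f(t)-\Pr(\Omega)tv_j/2|\le\varepsilon+\zeta$. Hence $|f(1)-f(-1)|\ge\varepsilon$. Differentiating the Gaussian density gives
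$$f'(t)=\mathbb E\big[\langle u,g\rangle\,G_j((Z+tv)/2)\big].$$

**Step 3: privacy bounds the derivative.** Run the scheme with half of the clients holding $Z\mathbf 1_\Omega$ and the other half holding $tv$.

On $\Omega$, the leakage bound shows that $\mathbb E[\hat\mu_j\mid g]$ is within $4/\sqrt d$ of $G_j((Z+tv)/2)$. Off $\Omega$, they differ by at most $2$. Their $L^2$ distance is thus at most $5/\sqrt d$.

Let $Y$ consist of the shared randomness and the messages of the first half. The law of $(g,Y)$ does not depend on $v$ or $t$. Given $Y$, the output is independent of $g$. Therefore
$$|f'(t)|\le\mathbb E\big|\langle u,\mathbb E[g\mid Y]\rangle\big|+5|u|/\sqrt d .$$

The squared length of the mean of any distribution is at most twice its KL divergence from the standard Gaussian. So $\mathbb E|\mathbb E[g\mid Y]|^2\le2I(g;Y)\le mB$. Averaging over $v\sim\pi'$, using (6), and integrating over $t$ gives
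$$\varepsilon\le\frac{2\kappa(\sqrt{mB}+5)}{\sqrt M}\le12\kappa\sqrt{\frac{mB}M}<\varepsilon .$$
This contradiction proves (5).

**Step 4: the linear method.** By (5) and homogeneity, every $v\in\mathbb R^d$ satisfies
$$v_j\le\sqrt M\,|Q^{1/2}v|+4\varepsilon\|v\|_{\mathcal X}.$$
The right side is the support function of a sum of two compact convex sets, so $e_j$ lies in that sum. Hence there is $w_j$ with $|w_j|\le\sqrt M$ such that
$$|x_j-\langle w_j,Q^{1/2}x\rangle|\le4\varepsilon\qquad(x\in\mathcal X).$$

Let $\Gamma$ be a $K\times d$ matrix with independent $N(0,1/K)$ entries. Measure $\Gamma Q^{1/2}\mu$ and output $\langle\Gamma w_j,\Gamma Q^{1/2}\mu\rangle$ for each $j$. Since $|Q^{1/2}\mu|\le1$, the Johnson–Lindenstrauss bound for inner products shows that $K=O(M\varepsilon^{-2}\ln 2d)$ adds error at most $\varepsilon$ to all coordinates, with probability $9/10$.

Finally, let $\mathcal X$ be the unit $\ell_p$ ball. Each $e_j$ lies in $\mathcal V$, so $\mathrm{tr}\,Q\ge d/M$. Averaging the first inequality of (5) over $d^{-1/p}\{\pm1\}^d$ gives $\mathrm{tr}\,Q\le d^{2/p}$. Thus $M\ge d^{1-2/p}$, and $C_{\mathcal X}^2=O(p)$ gives the last assertion. ∎
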